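\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,enumerate,natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}

\newtheorem{mydef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{Identification and z-Identification in Linear Structural Equation Models using Mutual Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Auxiliary variables (AVs) identify the coefficients of a linear structural equation model one after another, building each instrument from coefficients found earlier. The resulting criterion is sufficient but not necessary. In this paper, we let AVs serve as instruments for each other, in no particular order, and obtain a graphical criterion that bounds identifiability from both sides. Suppose that the data come from one or more populations that share their coefficients but not their error covariances. Our criterion of order $K$ is necessary for a coefficient to be identified from $K$ populations, by any method, and sufficient for it to be identified from $2K+1$. Both numbers are sharp. The criterion is decided in deterministic polynomial time on every acyclic graph, and it accommodates known coefficients and surrogate experiments. It is complete once the number of populations reaches an explicit threshold, which is at most four when the bidirected edges form a forest. An ordered version needs no additional populations and subsumes the qID algorithm. We close with an estimator and a model test.
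\end{abstract}

\section{Introduction}

A causal effect can be estimated from data only if it is \emph{identified}, meaning that all models consistent with the data and the investigator's assumptions assign it the same value. In economics, epidemiology and the social sciences, these assumptions often take the form of a linear \emph{structural equation model} (SEM), $X=\Lambda^tX+\varepsilon$. The entry $\lambda_{pv}$ of $\Lambda$ is the direct effect of $X_p$ on $X_v$, and $\varepsilon$ is a centered normal vector with covariance matrix $\Omega$. A causal graph specifies which entries of $\Lambda$ and $\Omega$ are zero. We consider acyclic graphs throughout.

Graphical methods for identification include instrumental sets \citep{bp02}, the half-trek criterion \citep{fdd12} and its generalization, g-HT \citep{chen16}. \citet{cpb16} introduced \emph{auxiliary variables}, which are formed by subtracting known direct effects from a variable. \citet{ckb17} combined them with conditioning to obtain quasi-instrumental sets and the algorithm qID. Their main theorem states that qID strictly subsumes g-HT. The algorithm is polynomial on graphs of bounded degree, and it also applies to \emph{z-identification}, in which some experimental information is available \citep{bp12}.

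Later work added determinantal instruments \citep{weihs18}, polynomial-time cutset methods \citep{kcb19,kcb20} and further ways of propagating side information \citep{dz26}. These criteria are sufficient only. When they fail, the investigator does not learn whether a better method would succeed, or how much more data would be needed. Complete algorithms are efficient for tree-shaped models \citep{vdz22,gb24}, but those available for general graphs need exponential time or more in the worst case \citep{gss10,dorfler24,hms26}.

In this paper, we prove a converse for auxiliary instruments and a matching extension of their power. Both come from dropping the requirement that an AV be computed before it is used. We call the resulting structures \emph{mutual instrumental sets}. We measure their strength by the number of populations, such as sites or time periods, from which covariance matrices are available. One population is the setting of \citet{ckb17}.

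Our main result, Theorem \ref{thm:main}, states that a mutual instrumental set of order $K$ is necessary for identification from $K$ populations and sufficient for identification from $2K+1$. For $K=1$, a polynomial-time algorithm therefore does one of two things for every coefficient of every model. It proves that no method can identify the coefficient from one population, or it proves that three populations identify it. Beyond a sharp threshold on the number of populations, the criterion is complete for both identification and z-identification (Theorem \ref{thm:complete}). We also show that the ordered version of the method subsumes qID on a single population, with no bound on the degree (Theorem \ref{thm:ordered}), and we derive an estimator and a model test (Theorem \ref{thm:test}).

\section{Preliminaries}
\label{sec:prelim}

Let $G=(V,D,B)$ have directed edges $D$ and bidirected edges $B$. We number the nodes $1,\dots,n$ so that directed edges point from smaller to larger nodes. Nodes joined by a bidirected edge are \emph{siblings}. Let $N(v)$ consist of $v$ and its siblings, and put $N(Y)=\bigcup_{u\in Y}N(u)$. Let $H$ be the set of unordered pairs $uv$ of distinct non-siblings. For $J\subseteq H$, write $J(v)=\{u:uv\in J\}$. The symmetric matrices whose entries vanish on $H$ form a linear space $\cS$. The entry $T_{wp}$ of $T=(I-\Lambda)^{-1}$ is the total effect of $w$ on $p$. We write $\eta(w)$ for a coordinate of a vector $\eta$, and $e_w$ for a unit vector.

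The \emph{data from $m$ populations} have three parts, of which the last two may be empty.
\begin{enumerate}[(i)]
\item The covariance matrices $\Sigma^k=T^t\Omega^kT$ for $k=1,\dots,m$, where each $\Omega^k\in\cS$ is positive definite.
\item The coefficients of a given set of \emph{known} edges. We write $P_v$ for the set of tails of the unknown edges into $v$.
\item The distributions of $X$ in a given family of experiments on the first population. An experiment on $Z\subseteq V$ replaces the variables in $Z$ by independent standard normal variables, independent of $\varepsilon$. We write $Z_v$ for the union of the sets $Z$ in the family that do not contain $v$.
\end{enumerate}

\begin{mydef}
A coefficient matrix $\Lambda'$ for $G$ is \emph{compatible} with $\theta=(\Lambda,\Omega^1,\dots,\Omega^m)$ if it produces the same data as $\theta$ with some positive definite error covariances in $\cS$. A coefficient or total effect is \emph{identified from $m$ populations} if, for almost every $\theta$, it has the same value in all compatible matrices.
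\end{mydef}

We call $\theta$ \emph{generic} if its free entries, including the known coefficients, are algebraically independent over $\Q$. Almost every $\theta$ is generic.

Any candidate $\Lambda'$ that agrees with $\Lambda$ on the known edges defines an AV for every node,
\[
v^*=X_v-\sum_p\lambda'_{pv}X_p=\varepsilon_v+\eta_v^t\varepsilon,
\qquad\text{where }\eta_v=T_{\cdot P_v}\delta_v
\text{ and }\delta_v(p)=\lambda_{pv}-\lambda'_{pv}.
\]
The vector $\eta_v$ records which errors remain in $v^*$ because the wrong amounts were subtracted. It vanishes at every $w\ge v$, and it determines $\delta_v$ linearly. Define
\[
\cX_v=\{\eta=T_{\cdot P_v}\delta:\ \delta\in\R^{P_v},\ \eta(z)=0\text{ for all }z\in Z_v\}.
\]

\begin{lemma}
\label{lem:fiber}
Such a candidate $\Lambda'$ is compatible if and only if $\eta_v\in\cX_v$ for every $v$ and
\begin{equation}
\label{eq:fiber}
(e_u+\eta_u)^t\,\Omega^k\,(e_v+\eta_v)=0\qquad\text{for all }uv\in H\text{ and }k\le m.
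\end{equation}
\end{lemma}

All proofs are given in the Appendix.

\section{Mutual Instrumental Sets}
\label{sec:mis}

Consider a treatment with two outcomes, $y_1\leftarrow x\rightarrow y_2$, with confounding $y_1\leftrightarrow x\leftrightarrow y_2$. If the effect on $y_1$ were known, $y_1^*$ would be an instrument for the effect on $y_2$, and conversely. A bootstrapping method cannot start, and one population supplies only one equation in two unknowns. We will see that this circular argument becomes valid with three populations. We will also see that every identifiable coefficient, in any graph, admits an argument of this kind.

Let $g(R,P)$ be the largest number of vertex-disjoint directed paths from $R$ to $P$, where a single node counts as a path. For $Y\subseteq H(v)$, let $f_v^K(Y)$ be the largest number of vertex-disjoint directed paths ending in $P_v$ such that
\begin{enumerate}[(i)]
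\item each path starts in $Z_v$ or is assigned to some $u\in Y$ and starts in $N(u)$, and
\item at most $K$ paths are assigned to each $u\in Y$.
\end{enumerate}
Both numbers are maximum flows. With $K=1$ and no experiments, $f_v^K(Y)$ is the size of a largest system of half-treks from $Y$ to $P_v$ with no sided intersection. In general, an instrument may be used once per population.

\begin{mydef}[Mutual Instrumental Set]
\label{def:mis}
Let $J\subseteq H$, and put $R_v=N(J(v))\cup Z_v$. We call $J$ a \emph{mutual instrumental set of order $K$} if
\[
f_v^K(J(v))=g(R_v,P_v)\qquad\text{for every node }v.
\]
We say that $J$ \emph{covers} an unknown edge $p\to y$ if $g(R_y,P_y\setminus\{p\})<g(R_y,P_y)$.
\end{mydef}

A pair $uv\in J$ proposes $u^*$ as an instrument for the equation of $v$, and $v^*$ for that of $u$. The first condition says that the instruments of $v$, if valid, would remove from $v^*$ every error correlated with their own errors. This is what makes $v^*$ a valid instrument for them in return. The second says that the instruments of $y$ determine $\lambda_{py}$. In the example, $\{y_1y_2\}$ has order one and covers both edges.

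\begin{theorem}
\label{thm:main}
Let $G$ be any acyclic graph, with any known edges and experiments. Let $p\to y$ be an unknown edge, and let $K\ge1$.
\begin{enumerate}[(i)]
\item If $\lambda_{py}$ is identified from $K$ populations, then a mutual instrumental set of order $K$ covers $p\to y$.
\item If a mutual instrumental set of order $K$ covers $p\to y$, then $\lambda_{py}$ is identified from $2K+1$ populations.
\end{enumerate}
Both statements are sharp. For every $K\ge1$, some graph has an edge that is covered at order $K$ but not identified from $2K$ populations. For every $K\ge2$, some graph has an edge that is identified from $K$ populations but not covered at order $K-1$.
\end{theorem}

Part (i) places no restriction on how the coefficient is identified. Part (ii) gives a unique value, and not just finitely many, even when other coefficients remain unidentified. The same criterion handles total effects.

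\begin{corollary}
\label{cor:total}
Say that $J$ covers the total effect $T_{xy}$ if $g(R_v\cup\{x\},P_v)=g(R_v,P_v)$ for $v=y$ and for every ancestor $v$ of $y$. Then parts (i) and (ii) of Theorem \ref{thm:main} hold for $T_{xy}$.
\end{corollary}

\section{Identification and z-Identification Algorithms}
\label{sec:alg}

There are exponentially many subsets of $H$, but we need not search among them. Algorithm \ref{alg:mid} begins by trusting every pair and discards those that cannot be justified. Let $S_v^K(Y)$ be the set of nodes $w$ such that $f_v^K(Y)$ increases when $w$ is added to $Z_v$. These are the nodes whose errors the instruments $Y$ fail to remove from $v^*$.

\begin{algorithm}[ht]
\caption{mID($G$, known edges, experiments, $K$)}
\label{alg:mid}
\begin{algorithmic}
\State $J\gets H$
\Repeat
  \State $S_v\gets S_v^K(J(v))$ for every $v\in V$
  \State delete from $J$ every $uv$ with $N(u)\cap S_v\ne\emptyset$ or $N(v)\cap S_u\neq\emptyset$
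\Until{no pair was deleted}
\State \Return $J$ and the edges that it covers
\end{algorithmic}
\end{algorithm}

For example, take $y\leftarrow x_1\to u\leftarrow x_2$, with every pair confounded except $uy$. There is a half-trek from $u$ to $x_1$, so $u^*$ is a plausible instrument for $x_1\to y$. At order one, however, $S_u=\{x_1,x_2\}$ meets $N(y)$, and the pair is deleted. Hence no coefficient is identified from one population. At order two the pair survives and covers all three edges.

\begin{theorem}
\label{thm:alg}
mID returns the unique largest mutual instrumental set of order $K$, using $O(n^4)$ maximum-flow computations on networks with $O(n)$ nodes. This set covers every edge and total effect covered by any mutual instrumental set of order $K$.
\end{theorem}

When $K$ is large enough, no pair is deleted, and the two sides of Theorem \ref{thm:main} meet. Let $d=\max_v|P_v|$, and let $c$ be the largest number of common siblings of a pair in $H$, with $c=0$ if $H$ is empty.

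\begin{theorem}[Completeness]
\label{thm:complete}
Let $m\ge\kappa=\min\{2d+1,\,2c+2\}$. An unknown coefficient or a total effect is identified from $m$ populations if and only if $H$ covers it. For generic $\theta$, the compatible matrices are exactly the candidates for which each $\eta_v$ vanishes on $N(H(v))\cup Z_v$. For every value $\kappa\ge3$, there is a graph with this threshold for which the equivalence fails at $m=\kappa-1$.
\end{theorem}

The number $c$ does not depend on the directed edges. If the bidirected edges form a forest, then $c\le1$, and four populations suffice however dense the directed part may be.

The additional populations in Theorem \ref{thm:main}(ii) pay for circular reasoning. They are unnecessary for instruments that can be justified in order. The ordered counterpart of mID, which we call oID, keeps a set $I_v$ of instruments for each node, initially empty. Given $m$ populations, put $S_v=S_v^m(I_v)$, and define recursively
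\[
S_v^+=\{v\}\cup\bigcup_{w\in S_v}S_w^+ .
\]
Whenever $S_u^+\cap N(v)=\emptyset$, oID adds $u$ to $I_v$ and updates these sets. When nothing more can be added, it returns each edge $p\to y$ for which $f_y^m(I_y)$ decreases if paths may not end at $p$.

\begin{theorem}
\label{thm:ordered}
oID runs in polynomial time on all acyclic graphs, and every coefficient it returns is identified from $m$ populations. Already for $m=1$, it returns every unknown coefficient that qID identifies from the same known edges.
\end{theorem}

Thus, given $m$ populations, oID and mID of order $m$ sort the coefficients into three classes. Those returned by oID are identified. Those not returned by mID are not identified. The rest are identified once $m+1$ further populations are observed.

\section{Estimation and Model Testing using AVs}
\label{sec:test}

The equations \eqref{eq:fiber} are bilinear. With somewhat more populations, they can be solved by linear algebra. The idea is to combine the populations, with signed weights, so that the unknown coefficients of an instrument no longer matter.

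Let $a_v=e_v-\Lambda'_{\cdot v}$, so that $v^*=a_v^tX$. Let $b_u$ be the corresponding vector for $u$ with only its known edges subtracted. We maintain an affine space $\cA_v$ of candidates for $a_v$. Initially it is defined by the graph, the known coefficients, and the equations $\Cov(X_Z,a_v^tX)=0$ in each experiment with $v\notin Z$.

For $\gamma\in\R^m$, put $\Sigma^\gamma=\sum_k\gamma_k\Sigma^k$. For $u\in H(v)$, call $\gamma$ \emph{admissible} if $e_p^t\Sigma^\gamma a=0$ for all $p\in P_u$ and $a\in\cA_v$. The equation $a_u^t\Sigma^\gamma a_v=0$ then reduces to
\begin{equation}
\label{eq:linear}
b_u^t\,\Sigma^\gamma a_v=0 .
\end{equation}
The admissible weights form a linear space. A \emph{sweep} visits every ordered pair $(u,v)$ with $uv\in H$ and imposes \eqref{eq:linear} on $\cA_v$ for a basis of this space.

\begin{theorem}
\label{thm:test}
If $m\ge(d+1)^2$ and $\theta$ is generic, then after two sweeps $\prod_v\cA_v$ describes exactly the compatible matrices.
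\end{theorem}

This also tests the model, whether or not it is identified. After two sweeps, reject if some $\cA_v$ is empty. Otherwise choose any remaining $\Lambda'$, and set $\Omega'^k=(I-\Lambda')^t\Sigma^k(I-\Lambda')$. Accept if these matrices lie in $\cS$ and the resulting model reproduces the experiments. Applied to exact covariance matrices, the test rejects all data that the model cannot generate, and it accepts the data of almost every $\theta$. It uses polynomially many arithmetic operations.

\section{Discussion and Related Work}

The closest work on necessity is that of \citet{fdd12}, whose half-trek count certifies that a model as a whole is not identified, and of \citet{weihs18}, who give necessary conditions for single edges. Theorem \ref{thm:main}(i) differs in that the same condition is sufficient after a bounded increase in the data. Our use of flows to compute ranks follows these papers, \citet{std10} and \citet{kcb19}. Dependencies between equations appear in \citet{bp06}, who require them to be acyclic. The use of total effects to summarize experiments is familiar from \citet{heh12}.

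Changes in error covariances have long been used for identification in econometrics \citep{rigobon03,lewbel12}, and more recently for causal discovery \citep{zll26}. These methods restrict how the covariance between confounded errors may change. Here every covariance permitted by the graph varies freely.

\citet{tde24} characterize identification from one population whose errors are non-Gaussian and satisfy a Darmois--Skitovich type assumption. Without experiments, the condition that $H$ covers an edge is their criterion, and our Lemma \ref{lem:support} and the description of the compatible set parallel their argument. What is new in Theorem \ref{thm:complete} is that a small, sharp number of covariance matrices reaches the same limit. Mutual instrumental sets describe what happens below it.

\citet{opps22} show, for differential equation models, that the numbers of experiments needed to reach maximal local and maximal global identifiability differ by at most one, and they compute the former with a randomized algorithm. Our bounds are graphical, and they apply to each coefficient before that maximum is reached. To pass from local to global uniqueness, we compare the tangent spaces at two solutions. This idea comes from work on tensor decompositions \citep{co12,cm23}. The multipliers in our proof of necessity are analogous to equilibrium stresses in rigidity theory.

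Our results have limits. They assume that the coefficients are the same in all populations and that the error covariances are generic. Below the threshold $\kappa$, a gap remains between $K$ and $2K+1$, so we do not give a complete criterion for one population. In that setting our contribution is the converse, and we do not claim that oID subsumes the methods that followed qID. Coefficients found by those methods can be supplied to our algorithms as known edges. Finally, we obtain an efficient estimator for all covered coefficients only in the range of Theorem \ref{thm:test}.

\section{Conclusion}

We have shown that auxiliary instruments, once they are allowed to justify each other, are necessary for identification, and that they determine the number $m$ of populations required by any coefficient to within the sharp range $K\le m\le2K+1$. The criterion is checked by maximum flows, incorporates experiments and prior knowledge, and is complete above an explicit threshold.

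\appendix

\section{Basic Lemmas}

\subsection{Compatible Matrices}

\begin{proof}[Proof of Lemma \ref{lem:fiber}]
Put $A=T(I-\Lambda')$, whose $v$th column is $e_v+\eta_v$. The only error covariance that yields $\Sigma^k$ together with $\Lambda'$ is $A^t\Omega^kA$. It is positive definite, and it lies in $\cS$ exactly when \eqref{eq:fiber} holds for $k$.

Let $X$ be the outcome of an experiment on $Z$, and put $\tilde\varepsilon=(I-\Lambda)^tX$. Then $\tilde\varepsilon_v=\varepsilon_v$ for $v\notin Z$, the matrix $\Cov(X_Z,\tilde\varepsilon_Z)$ is unitriangular, and $(I-\Lambda')^tX=A^t\tilde\varepsilon$. If $\Lambda'$ reproduces the experiment, then for $v\notin Z$,
\[
0=\Cov\big(X_Z,(A^t\tilde\varepsilon)_v\big)=\Cov(X_Z,\tilde\varepsilon_Z)A_{Zv},
\]
so $A_{Zv}=0$. Conversely, suppose that $A_{Zv}=0$ for all $v\notin Z$. Then $(A^t\tilde\varepsilon)_v=(A^t\varepsilon)_v$ for these $v$, so $X$ solves the experimental equations with coefficients $\Lambda'$ and errors $A^t\varepsilon$. Taken over all experiments, these conditions say that each $\eta_v$ vanishes on $Z_v$.
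\end{proof}

Write $T'=(I-\Lambda')^{-1}$, so that $T=AT'$. The condition $A_{Zv}=0$ for all $v\notin Z$ says that $T_{Z\cdot}$ and $T'_{Z\cdot}$ have the same row space. Hence two parameter values give the same data exactly when they have the same image under
\[
\phi_m(\theta)=\big(\Sigma^1,\dots,\Sigma^m,\ \text{the known coefficients},\ (T_{ZZ}^{-1}T_{Z\cdot})_Z\big).
\]
This map is polynomial over $\Q$, because $T_{ZZ}$ is unitriangular.

For a tangent vector $(\dot\Lambda,\dot\Omega^1,\dots,\dot\Omega^m)$, let $\xi_v$ be the $v$th column of $T\dot\Lambda$. Since $\dot T=T\dot\Lambda T$ and $\dot\Omega^k\in\cS$,
\begin{equation}
\label{eq:diff}
\big[(I-\Lambda)^t\dot\Sigma^k(I-\Lambda)\big]_{uv}=(\Omega^k\xi_u)(v)+(\Omega^k\xi_v)(u)\qquad\text{for }uv\in H.
\end{equation}
The other entries of this matrix are made zero by a unique choice of $\dot\Omega^k$. The row space of $T_{Z\cdot}$ is stationary exactly when $(T\dot\Lambda)_{Zv}=0$ for all $v\notin Z$. We may therefore identify $\ker d\phi_m$ with the space $L_m$ of all $(\xi_v)\in\bigoplus_v\cX_v$ that satisfy
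\begin{equation}
\label{eq:lin}
(\Omega^k\xi_u)(v)+(\Omega^k\xi_v)(u)=0\qquad\text{for }uv\in H,\ k\le m.
\end{equation}

\subsection{Ranks and Flows}

\begin{lemma}
\label{lem:flow}
Let $R,P\subseteq V$, and let $\mathcal I$ be a set of pairs $(u,k)$. For generic $\theta$, consider the linear forms $(T_{\cdot P}\delta)(w)$ for $w\in R$ and $(\Omega^kT_{\cdot P}\delta)(u)$ for $(u,k)\in\mathcal I$. Their rank is the largest number of vertex-disjoint directed paths ending in $P$, each of which starts in $R$ or is assigned its own pair $(u,k)\in\mathcal I$ and starts in $N(u)$.
\end{lemma}

\begin{proof}
The matrix of the forms is $CT_{\cdot P}$, where $C$ has rows $e_w^t$ and $\Omega^k_{u\cdot}$. Its minor on rows $F$ and columns $P'$ is $\sum_Q\det C_{FQ}\det T_{QP'}$. By the Lindstr\"om--Gessel--Viennot lemma \citep[Lemma 3.3]{std10}, $\det T_{QP'}$ is the signed sum of the monomials of the vertex-disjoint path systems from $Q$ to $P'$. Given $P'$, such a monomial determines its system, and hence $Q$. So the minor is nonzero exactly when some $Q$ admits a path system to $P'$ and has $\det C_{FQ}\ne0$.

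It remains to show that $\det C_{FQ}\neq0$ whenever the nonzero entries of $C_{FQ}$ contain a perfect matching, the converse being clear. Delete the unit rows and their columns. Laplace expansion by populations gives a signed sum of products $\prod_k\det\Omega^k_{F_kQ_k}$. A monomial of the $k$th factor determines the multiset union of $F_k$ and $Q_k$, and hence $Q_k$. Different products therefore do not cancel.

Now let $\pi:F_k\to Q_k$ be a bijection with $\pi(i)\in N(i)$. The arcs $i\to\pi(i)$ form disjoint paths and cycles. Replace the cycles by fixed points. Then set $\omega_{i\pi(i)}=\omega_{\pi(i)i}=1$, and set all other entries to zero. With the nodes of each path listed in order, $\Omega_{F_kQ_k}$ is unitriangular. Thus its determinant is a nonzero polynomial.
\end{proof}

For $Y\subseteq H(v)$, define
\begin{align*}
\Delta_v^K(Y)&=\{\eta\in\cX_v:(\Omega^k\eta)(u)=0\text{ for all }u\in Y,\ k\le K\},\\
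\Delta_v(Y)&=\{\eta\in\cX_v:\eta\text{ vanishes on }N(Y)\}\ \subseteq\ \Delta_v^K(Y).
\end{align*}
For generic $\theta$, Lemma \ref{lem:flow} gives their dimensions as $|P_v|-f_v^K(Y)$ and $|P_v|-g(N(Y)\cup Z_v,P_v)$. It also gives the following translations.
\begin{enumerate}[(F1)]
\item $J$ is a mutual instrumental set of order $K$ if and only if $\Delta_v^K(J(v))=\Delta_v(J(v))$ for every $v$.
\item $S_v^K(Y)$ is the set of coordinates at which some vector of $\Delta_v^K(Y)$ is nonzero.
\item $J$ covers $p\to y$ if and only if $\delta(p)=0$ on $\Delta_y(J(y))$. Likewise, oID returns $p\to y$ if and only if $\delta(p)=0$ on $\Delta_y^m(I_y)$.
\item $J$ covers $T_{xy}$ if and only if $\eta(x)=0$ on $\Delta_v(J(v))$ for $v=y$ and every ancestor $v$ of $y$.
\end{enumerate}
For (F2) and (F4), a form vanishes on the kernel of a matrix exactly when appending it preserves the rank. For (F3), a coordinate vanishes on the kernel exactly when deleting its column lowers the rank.

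\subsection{Two Facts from Linear Algebra}

The first fact is classical; compare \citet{flanders62}.

\begin{lemma}
\label{lem:kernel}
Let $M(t)$ be a polynomial matrix whose rank is maximal at $t_0$. If $s^tM(t_0)=0$ and $M(t_0)\eta=0$, then $s^t\dot M\eta=0$ for every directional derivative $\dot M$ at $t_0$.
\end{lemma}

\begin{proof}
The rank is constant near $t_0$, so $\eta$ extends to a smooth $\eta(t)$ with $M(t)\eta(t)=0$. Differentiate and multiply by $s^t$.
\end{proof}

\begin{lemma}
\label{lem:support}
Let $a,b$ be real or complex vectors with $a^t\Omega b=0$ for all $\Omega\in\cS$. If $a(u)\ne0$, then $b$ vanishes on $N(u)$.
\end{lemma}

\begin{proof}
Taking $\Omega=e_ue_u^t$ gives $b(u)=0$. For a sibling $w$ of $u$, taking $\Omega=e_ue_w^t+e_we_u^t$ then gives $b(w)=0$.
\end{proof}

\section{Proof That Mutual Instruments Are Necessary}

We prove Theorem \ref{thm:main}(i) together with its version for total effects. Suppose that the quantity in question is identified from $K$ populations. Choose a generic $\theta$ at which it is constant on the compatible set. On tangent vectors with $\xi_v\in\cX_v$, its derivative has the form $\sum_vh_v(\xi_v)$, where the linear forms $h_v$ depend only on $\Lambda$. For $\lambda_{py}$, we have $h_y=\delta(p)$, and $h_v=0$ for $v\ne y$. For $T_{xy}$, we have $h_v(\eta)=T_{vy}\,\eta(x)$.

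The rank of $d\phi_K$ is constant near $\theta$. So the fiber through $\theta$ is locally a manifold with tangent space $L_K$, and $\sum_vh_v$ vanishes on $L_K$. It is therefore a linear combination of the equations \eqref{eq:lin}, with multipliers $s^k_{uv}=s^k_{vu}$. Let
\[
J=\{uv\in H:s^k_{uv}\ne0\text{ for some }k\}.
\]
Restricting the combination to the summand $\cX_v$ gives
\begin{equation}
\label{eq:mult}
\sum_{u\in J(v)}\sum_{k\le K}s^k_{uv}\,(\Omega^k\eta)(u)=h_v(\eta)\qquad\text{for all }\eta\in\cX_v.
\end{equation}

Fix $v$ and $\Lambda$. In a basis of $\cX_v$ over $\Q(\Lambda)$, let $M$ be the matrix whose rows are the forms $(\Omega^k\eta)(u)$ in \eqref{eq:mult}, followed by $h_v$. Regard $M$ as a function of $\Omega^1,\dots,\Omega^K\in\cS$. Its rank is maximal at our generic point. By \eqref{eq:mult}, the multipliers followed by $-1$ form a left null vector, and every $\eta\in\Delta_v^K(J(v))$ is a right null vector.

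Apply Lemma \ref{lem:kernel}, moving a single $\Omega^k$ in an arbitrary direction $\tilde\Omega\in\cS$. The last row does not move, so
\[
\sum_{u\in J(v)}s^k_{uv}\,(\tilde\Omega\eta)(u)=0\qquad\text{for all }\tilde\Omega\in\cS\text{ and each }k.
\]
Each $u\in J(v)$ has $s^k_{uv}\ne0$ for some $k$. By Lemma \ref{lem:support}, $\eta$ vanishes on $N(u)$. Hence $\Delta^K_v(J(v))=\Delta_v(J(v))$, and $J$ is a mutual instrumental set of order $K$ by (F1).

Finally, \eqref{eq:mult} shows that $h_v$ vanishes on $\Delta_v(J(v))$. So $J$ covers the quantity, by (F3) or (F4). In the second case we use that $T_{vy}\neq0$ when $v$ is $y$ or an ancestor of $y$. \qed

\section{Proof That Mutual Instruments Are Sufficient}

We use one group of populations for instruments that come after the node they serve, and a second group for those that come before it. One more population excludes distant solutions.

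\begin{proposition}
\label{prop:suff}
Let $J\subseteq H$, let $a,b\ge0$, and let $\theta$ be generic. Write $\Delta_v=\Delta_v(J(v))$. Suppose that, for every $v$, each $\eta\in\cX_v$ satisfying
\begin{equation}
\label{eq:split}
(\Omega^k\eta)(u)=0\quad\text{for all }u\in J(v)\text{ and }
\begin{cases}1\le k\le a&\text{if }u>v,\\ a<k\le a+b&\text{if }u<v\end{cases}
\end{equation}
lies in $\Delta_v$. Then, with $a+b+1$ populations, every compatible matrix has $\eta_v\in\Delta_v$ for all $v$.
\end{proposition}

\begin{proof}
Put $m=a+b$ and $\Delta=\bigoplus_v\Delta_v$.

\emph{Step 1: $L_m\subseteq\Delta$.} Fix $\Lambda$, and keep only those equations \eqref{eq:lin} with $uv\in J$. They vanish on $\Delta$ for any choice of matrices in $\cS$, and their rank is maximal for a generic choice. It therefore suffices to find one choice, not necessarily positive definite, for which they have no other solutions.

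Start from the generic matrices. For $k\le a$, multiply each entry $\omega^k_{ij}$ by $\tau^{\max(i,j)}$. Consider the equation for such a $k$ and a pair $u<v$. The vector $\xi_u$ is supported on nodes $w<u$, so every term of $(\Omega^k\xi_u)(v)$ acquires the factor $\tau^v$. The vector $\xi_v$ is supported on nodes $w<v$, so every term of $(\Omega^k\xi_v)(u)$ acquires a smaller power of $\tau$. Divide the equation by $\tau^v$ and let $\tau\to\infty$. In terms of the original matrices, it becomes
\begin{equation}
\label{eq:limit}
(\Omega^k\xi_u)(v)=0\qquad(uv\in J,\ u<v,\ k\le a).
\end{equation}
The equations with $k>a$ are unchanged.

We show by induction on $v$ that any solution of this limiting system has $\xi_v\in\Delta_v$. If $u\in J(v)$ and $u<v$, then $\xi_u\in\Delta_u$ vanishes on $N(v)$. So \eqref{eq:lin} gives $(\Omega^k\xi_v)(u)=0$ for $a<k\le m$. If $u\in J(v)$ and $u>v$, then \eqref{eq:limit}, with the names exchanged, gives $(\Omega^k\xi_v)(u)=0$ for $k\le a$. Thus $\xi_v$ satisfies \eqref{eq:split} and lies in $\Delta_v$. For large finite $\tau$, the rank is at least that of the limiting system. This completes Step 1.

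\emph{Step 2: all solutions lie in $\Delta$.} Regard $\phi=\phi_{m+1}$ as a map on the complex parameter space $\mathbb C^r$. Let $\mathcal M$ be the Zariski closure of its image. It is irreducible, and its dimension is the maximal rank of $d\phi$. Step 1 says that appending certain coordinate forms to $d\phi_m$ does not increase its generic rank. Hence there is a nonempty Zariski open set $O\subseteq\mathbb C^r$, defined over $\Q$, at each point of which
\begin{enumerate}[(a)]
\item $d\phi$ has rank $\dim\mathcal M$, and
\item every vector in $\ker d\phi_m$ has $\xi_v$ vanishing on $N(J(v))$ for all $v$.
\end{enumerate}

Since $\theta$ is generic, it lies in $O$, and $\sigma=\phi(\theta)$ lies on no proper subvariety of $\mathcal M$ defined over $\Q$. In particular, $\sigma$ is a smooth point. By the theorem on fiber dimension, every component of $\phi^{-1}(\sigma)$ has dimension $r-\dim\mathcal M$. The same theorem, applied to the components of $\mathbb C^r\setminus O$, shows that $\phi^{-1}(\sigma)\setminus O$ is empty or has smaller dimension. So $O\cap\phi^{-1}(\sigma)$ is dense in the fiber. The conclusion we seek is a closed condition, and it suffices to prove it for $\theta'\in O\cap\phi^{-1}(\sigma)$.

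By (a), the differentials of $\phi$ at $\theta$ and at $\theta'$ have the same image, namely the tangent space of $\mathcal M$ at $\sigma$. Let $\tilde\Omega\in\cS$. Moving only $\Omega^{m+1}$ at $\theta$, in the direction $\tilde\Omega$, gives a tangent vector with $\dot\Sigma^{m+1}=T^t\tilde\Omega T$ and all other components zero. This is also the image of some tangent vector at $\theta'$. That vector is annihilated by $d\phi_m$, so (b) applies to it.

For $uv\in J$, both terms on the right of \eqref{eq:diff} therefore vanish at $\theta'$, for $k=m+1$ as well. With $A=T(I-\Lambda')$, we obtain
\[
\big[A^t\tilde\Omega A\big]_{uv}=\big[(I-\Lambda')^t\dot\Sigma^{m+1}(I-\Lambda')\big]_{uv}=0
\qquad\text{for all }\tilde\Omega\in\cS.
\]
Since $A_{uu}=1$, Lemma \ref{lem:support} shows that the column $e_v+\eta_v$ vanishes on $N(u)$. As $v\notin N(u)$, so does $\eta_v$. This holds for every $u\in J(v)$.
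\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii) and its version for total effects]
Take $a=b=K$. In \eqref{eq:split}, each $u\in J(v)$ contributes $K$ forms from distinct populations. By Lemma \ref{lem:flow}, the solution space has dimension $|P_v|-f_v^K(J(v))=\dim\Delta_v$. It contains $\Delta_v$, so the two are equal, and Proposition \ref{prop:suff} applies.

If $J$ covers $p\to y$, then (F3) gives $\lambda'_{py}=\lambda_{py}$. If $J$ covers $T_{xy}$, then $T=AT'$ and (F4) give
\[
T_{xy}-T'_{xy}=\sum_v\eta_v(x)\,T'_{vy}=0.\qedhere
\]
\end{proof}

\section{Additional Proofs}

\subsection{Sharpness}
\label{app:sharp}

Let $G_K$ have nodes $1,\dots,K,u,v$, directed edges $i\to u$ and $i\to v$ for $i\le K$, and a bidirected edge between every pair except $uv$. There are no known edges or experiments. Then $H=\{uv\}$ is a mutual instrumental set of order $K$, and it covers every edge.

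The vectors $\eta_u,\eta_v$ range over the span of $e_1,\dots,e_K$. At the point $\eta_u=\eta_v=e_1$, the left side of \eqref{eq:fiber} is
\[
\ell(\Omega)=\omega_{11}+\omega_{1u}+\omega_{1v}.
\]
Its derivatives in the $2K$ unknowns are $\omega_{iv}+\omega_{i1}$ and $\omega_{iu}+\omega_{i1}$, for $i\le K$. Together with $\ell$, these are $2K+1$ independent linear forms on $\cS$.

The hyperplane $\ell=0$ contains a positive definite matrix: take the identity and set $\omega_{1u}=\omega_{1v}=-1/2$. We can therefore choose positive definite $\Omega^1,\dots,\Omega^{2K}$ in this hyperplane for which the square matrix of derivatives is nonsingular. By the implicit function theorem, \eqref{eq:fiber} has a real solution with $\eta_u(1)\ne0$ for all nearby error covariances and every $\Lambda$. So $\lambda_{1u}$ is not identified from $2K$ populations.

Let $G_K'$ be $G_K$ with the additional edge $u\to v$. There is one more unknown, $\eta_v(u)$, and one more independent derivative, $\omega_{uu}+\omega_{1u}$. The same argument shows that $\lambda_{1u}$ is not identified from $2K+1$ populations, although $H$ covers it.

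Finally, delete the directed edges into $u$ from $G_K$. Then $\eta_u=0$, and \eqref{eq:fiber} is a linear system with the generic matrix $(\omega^k_{iu})$. So $K$ populations identify every coefficient. At order $K-1$, the pair $uv$ violates Definition \ref{def:mis} at $v$, and the empty set covers no edge. This completes the proof of Theorem \ref{thm:main}.

\subsection{The Algorithm and Its Completeness}

\begin{proof}[Proof of Theorem \ref{thm:alg}]
At termination, (F1) and (F2) show that $J$ is a mutual instrumental set of order $K$. Let $J_0$ be any such set, and suppose that $J_0\subseteq J$ at the start of a round. Then
\[
\Delta_v^K(J(v))\subseteq\Delta_v^K(J_0(v))=\Delta_v(J_0(v)).
\]
So $S_v$ avoids $N(J_0(v))$ for every $v$, and no pair of $J_0$ is deleted. Hence the output contains $J_0$. By (F3) and (F4), enlarging a set of pairs preserves covering. There are at most $|H|+1$ rounds, each with $O(n^2)$ flow computations. In each network, an instrument is a single source of capacity $K$.
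\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:complete}]
We apply Proposition \ref{prop:suff} to $J=H$. By Lemma \ref{lem:flow}, it suffices to take a maximum path system from $N(H(v))\cup Z_v$ to $P_v$ and assign the paths that do not start in $Z_v$. Each $u\in H(v)$ may receive $a$ paths if $u>v$, and $b$ paths if $u<v$. There are at most $d$ paths, so $a=b=d$ works.

The choice $a=c$, $b=c+1$ also works. Every path starts at some $w<v$. If $w\in H(v)$, assign the path to $w$. Otherwise, assign it to any $u\in H(v)$ with $w\in N(u)$. In that case $w$ is a common sibling of $u$ and $v$. Thus $u$ receives at most $c$ paths, and possibly one more if $u<v$. It follows that, for $m\ge\kappa$, every compatible matrix has $\eta_v\in\Delta_v(H(v))$ for all $v$.

Conversely, suppose that $\eta_v\in\Delta_v(H(v))$ for all $v$. Then $e_v+\eta_v$ is supported on nodes $w$ with $N(w)\subseteq N(v)$. A nonzero term of \eqref{eq:fiber} would require nodes $w,w'$ with $N(w)\subseteq N(u)$, $N(w')\subseteq N(v)$ and $w'\in N(w)$. But then $w'\in N(u)$, so $u\in N(w')\subseteq N(v)$, contrary to $uv\in H$. The candidate is therefore compatible, for any number of populations.

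A quantity covered by $H$ is now identified, exactly as in the proof of Theorem \ref{thm:main}(ii). An identified quantity is covered by a subset of $H$, by Theorem \ref{thm:main}(i) and Corollary \ref{cor:total}, and hence by $H$. Lastly, $G_K$ has $\kappa=2K+1$ and $G'_K$ has $\kappa=2K+2$, so sharpness follows from Appendix \ref{app:sharp}.
\end{proof}

\subsection{Ordered Instruments}

\begin{proof}[Proof of Theorem \ref{thm:ordered}]
There are at most $n^2$ additions, so the running time is polynomial. Let $\theta$ be generic.

\emph{Soundness.} Let $\Lambda'$ be compatible, and suppose inductively that $\eta_w\in\Delta^m_w(I_w)$ for all $w$. The vectors $e_w+\eta_w$ with $w\in S_u^+$ are supported on $S_u^+$ and form a unitriangular system, so their span contains $e_u$. If $S_u^+\cap N(v)=\emptyset$, each of them is $\Omega^k$-orthogonal to $e_v+\eta_v$ by \eqref{eq:fiber}. Hence $(\Omega^k\eta_v)(u)=0$, and adding $u$ to $I_v$ preserves the hypothesis. Soundness follows from (F3).

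From now on, all sets have their final values.

\emph{Each $S_v^+$ is connected by bidirected edges.} We use induction on $v$. Let $Q_0$ be the bidirected component of $v$ within $S_v^+$, and let $Q_1$ be the rest. For $u\in S_v^+\setminus\{v\}$, the connected set $S_u^+$ lies in the same part as $u$. Since $Q_1$ avoids $N(v)$, we get $Q_1\subseteq I_v$. For $\eta\in\Delta_v^m(I_v)$, it follows that $0=(\Omega^1\eta)_{Q_1}=\Omega^1_{Q_1Q_1}\eta_{Q_1}$. Hence $S_v\subseteq Q_0$, and therefore $S_v^+=Q_0$.

\emph{A step of qID.} We recall the following from \citet{ckb17}, namely their definition of a quasi-instrumental set and the proof of their Theorem 3. A step identifies a set $E$ of edges into $y$ from a linear system with nonsingular matrix $(\Cov(\zeta_i,X_p))$, where $p$ ranges over the tails of $E$. Each $\zeta=\zeta_i$ is the residual of a variable $z$, or of its AV, after regression on a set $W$.

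Put $U=\{y,z\}$ if the AV is used, and $U=\{y\}$ otherwise. Let $G^\circ$ be $G$ without $E$ and without the known or previously identified edges into $U$. Then $W$ contains no descendant of $U$, and $W$ d-separates $z$ from $y$ in $G^\circ$. We assume inductively that oID returns all previously identified edges.

Let $Q$ consist of $\{y,z\}\cup W$ and its ancestors in $G^\circ$. No node of $U$ has a $G^\circ$-child in $Q$. Otherwise there would be a directed path from $U$ to $W$, or a directed path between $y$ and $z$ avoiding $W$. Thus $Q\setminus U$ is closed under taking ancestors in $G$, and it contains the $G^\circ$-parents of every node of $Q$.

Let $X^\circ$ solve the equations of $G^\circ$ with the original errors and remaining coefficients. Then $X^\circ=X$ on $Q\setminus U$, and $\zeta$ is the residual of $X^\circ_z$ on $X^\circ_W$. For $u\in Q\setminus\{y\}$, the inductive hypothesis shows that every node of $S_u$ is a $G^\circ$-parent of $u$ or an ancestor of one. Hence $S_u^+\subseteq Q$.

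Call each bidirected component of $Q$, together with its $G^\circ$-parents, a \emph{family}. By the augmentation criterion for d-separation \citep{richardson03}, $W$ separates $z$ from $y$ in the undirected graph on $Q$ that joins any two members of a family. Let $C$ be the component of $z$ in this graph after $W$ is deleted. The inverse covariance matrix of $X_Q^\circ$ is supported on families, so $\zeta$ is uncorrelated with $X^\circ_{Q\setminus C}$.

Let $F$ be the union of the bidirected components whose families meet $C$. The family of the component of $y$ does not meet $C$. Hence $F\cap N(y)=\emptyset$, and $\zeta$ is uncorrelated with the $G^\circ$-parents of $y$. It is also uncorrelated with $\varepsilon_{Q\setminus F}$, since these errors are combinations of $X^\circ_{Q\setminus C}$. Now $\zeta$ is a combination of $\varepsilon_Q$, and $\varepsilon_F$ is uncorrelated with $\varepsilon_{Q\setminus F}$. So $\zeta$ is a combination of $\varepsilon_F$ alone.

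For $u\in F$, connectedness gives $S_u^+\subseteq F$. Therefore $F\subseteq I_y$, and every $\eta=T_{\cdot P_y}\delta$ in $\Delta_y^m(I_y)$ satisfies
\[
\sum_{p\in P_y}\delta(p)\,\Cov(\zeta,X_p)=\Cov(\zeta,\eta^t\varepsilon)=0.
\]
A term whose edge is not in $E$ vanishes, because either that edge was identified earlier or $p$ is a $G^\circ$-parent of $y$. Nonsingularity now forces $\delta(p)=0$ for every unknown edge of $E$. By (F3), oID returns these edges.
\end{proof}

\subsection{Estimation}

\begin{proof}[Proof of Theorem \ref{thm:test}]
Every imposed equation holds for every compatible matrix, and initially $a\in\cA_v$ means that $Ta-e_v\in\cX_v$. By the converse part of the proof of Theorem \ref{thm:complete}, it suffices to show that two sweeps force $Ta$ to vanish on $N(u)$ for all $a\in\cA_v$ and $u\in H(v)$.

Let $E_u$ be the span of $b_u$ and the $e_p$ with $p\in P_u$, and define $E_v$ likewise. As $\Omega$ ranges over $\cS$, the restrictions of $T^t\Omega T$ to $E_u\times E_v$ form a space of dimension at most $(d+1)^2\le m$. The generic $\Sigma^1,\dots,\Sigma^m$ span this space. So for every $\tilde\Omega\in\cS$, some $\Sigma^\gamma$ agrees with $T^t\tilde\Omega T$ on $E_u\times E_v$.

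Note that $(Te_p)(u)=0$ for $p\in P_u$, and that $(Tb_u)(u)=1$. The choice $\tilde\Omega=e_ue_u^t$ gives the bilinear form $(Tb)(u)\,(Ta)(u)$. Its weights are admissible, so the first sweep imposes $(Ta)(u)=0$. For a sibling $w$ of $u$, the choice $\tilde\Omega=e_ue_w^t+e_we_u^t$ then gives the form $(Tb)(u)\,(Ta)(w)$ on the remaining candidates $a$. Its weights are admissible in the second sweep, which imposes $(Ta)(w)=0$.
\end{proof}

\end{document}
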